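# Deconvolved Dice Confidence: The Limits of Selective Prediction in Semantic Segmentation with Noisy Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A segmentation model that may abstain needs a score that ranks images by expected quality. Borges, Pacheco and Silva showed that, given the true pixel probabilities, their Soft Dice Confidence (SDC) approximates the ideal score with an error inversely proportional to the object size. This paper determines how much of that guarantee can be kept, by any method, in their model of imperfect probabilities, where each logit carries Gaussian noise of standard deviation $\rho$. For images with $n$ pixels and expected foreground volume at least $v\le n/2$, we show that the best worst-case excess area under the risk-coverage curve has the exact order
$$\min\{\log(en/v),\sqrt{\log v}\}\;\exp\big(-(\pi/\rho)\sqrt{\log v}\big),$$
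which decays more slowly than every power of $v$. (i) The lower bound holds even with unlimited tuning data. (ii) It is attained by a modification of the SDC that uses $\rho$ but no tuning data. (iii) At every noise level there is a population on which the SDC, after any pixel-wise recalibration, is asymptotically no better than random abstention and stays a constant away from the ideal score.

## 1 Introduction

Automatic segmentations of medical images are often too unreliable to be used without review. Selective prediction reduces the review effort by attaching a confidence score to each segmentation and sending only the low-scoring ones to a specialist.

When quality is measured by the Dice coefficient, the best score is its conditional expectation, the ideal Dice confidence (IDC). Borges, Pacheco and Silva [1] proved that, for conditionally independent pixels with known probabilities, the SDC approximates the IDC with relative error $O(1/s)$, where $s$ is the expected number of true positives. This leaves little to gain when the probabilities are known.

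In practice they are estimated. In [1] this is modeled by adding Gaussian noise to the logits, and simulations show that the SDC then falls well behind the IDC. The authors identify this gap as the most promising place for improvement and suggest looking for a tunable generalization of the SDC.

In this paper, we determine how far the gap can be closed in that model. We construct two kinds of images whose noisy probability maps are almost indistinguishable, although their expected Dice coefficients differ. This gives a lower bound for every confidence estimator. We then give an estimator, the Deconvolved Dice Confidence (DDC), that matches the bound up to a constant at all foreground ratios up to $1/2$. Finally, we show that closing the gap requires giving up a monotonicity property that the SDC shares with several standard baselines.

## 2 Preliminaries

### 2.1 Dice confidence scores

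For real $a,b$, let $[a:b]$ denote $a/b$ clipped to $[0,1]$ if $b>0$, and $0$ otherwise. The Dice coefficient of $y,\hat y\in\{0,1\}^n$ is
$$D(y,\hat y)=\Big[2\sum_j y_j\hat y_j:\sum_j(y_j+\hat y_j)\Big].$$
For $p\in[0,1]^n$, let $Y$ have independent entries $Y_j\sim\mathrm{Bernoulli}(p_j)$. Following [1],
$$\mathrm{IDC}(p,\hat y)=\mathbb E\,D(Y,\hat y),\qquad \mathrm{SDC}(p,\hat y)=\Big[2\sum_j p_j\hat y_j:\sum_j(p_j+\hat y_j)\Big].$$

### 2.2 Selective prediction

Let $g$ be the score of a random image. Images are accepted in decreasing order of score, with ties broken at random. Formally, let $g'$ be an independent copy of $g$, let $\Xi$ be an independent uniform variable on $[0,1]$, and set
$$U_g=\mathbb P(g'>g\mid g)+\Xi\,\mathbb P(g'=g\mid g),\qquad \Lambda_g=\log(1/U_g).$$
Then $U_g$ is uniform, so $\Lambda_g$ has mean and variance $1$. At coverage $\beta$, an image is accepted when $U_g\le\beta$. The area under the risk-coverage curve is
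$$\mathrm{AURC}(g)=\int_0^1\mathbb E[1-D\mid U_g\le\beta]\,d\beta=1-\mathbb E[\mathrm{IDC}\cdot\Lambda_g].$$
This weighted form follows from Fubini's theorem; see also [3].

For bounded $g$, the event $\{U_g\le\beta\}$ maximizes $\mathbb E[g\mathbf 1_E]$ among events $E$ of probability $\beta$. Integrating against $d\beta/\beta$ gives
$$\mathbb E[g\Lambda_g]\ge\mathbb E[g\log(1/U)]\quad\text{for every uniform variable }U.\tag{1}$$
In particular, the IDC minimizes the AURC, in agreement with [2].

## 3 Problem statement

We use the non-ideal probabilistic model of [1, Section 6.2]. Let $\sigma(z)=1/(1+e^{-z})$. An image has true logits $z\in[-\infty,\infty]^n$ and true probabilities $p_j=\sigma(z_j)$, and its labels are independent given $z$. The segmentation model outputs
$$\hat z_j=z_j+\eta_j,\qquad \hat p_j=\sigma(\hat z_j),\qquad \hat y_j=\mathbf 1[\hat p_j\ge1/2],$$
where the $\eta_j\sim\mathcal N(0,\rho^2)$ are independent of each other and of $(z,Y)$. We write $\varphi_\rho$ and $\Phi_\rho$ for their density and distribution function, so that $\mathbb P(\hat y_j=1\mid z)=\Phi_\rho(z_j)$.

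A *population* is a distribution $Q$ of $z$. Let $\mathcal Q(n,v)$ be the set of populations with $\sum_jp_j\ge v$ almost surely, where $v$ is a positive integer. A *confidence estimator* is a measurable function $g(\hat p)$. Writing $\mathrm{IDC}=\mathrm{IDC}(p,\hat y)$, its *excess AURC* is
$$\mathcal E(g,Q)=\mathrm{AURC}(g)-\mathrm{AURC}(\mathrm{IDC}).$$
Both scores rank the same predictions $\hat y$. In our lower bounds $g$ may depend on $Q$. They therefore apply to estimators tuned on any amount of independent labeled data, by conditioning on those data.

Throughout, $\rho>0$ is fixed, and $c,C,v_0,\omega_0$ denote positive constants that depend only on $\rho$. We write $\|X\|_2=(\mathbb EX^2)^{1/2}$ and
$$r(n,v)=\min\{\log(en/v),\sqrt{\log v}\}\,\exp\big(-(\pi/\rho)\sqrt{\log v}\big).$$

### 3.1 Comparison with previous work

The theorem of [1] compares the SDC and the IDC at the same probability vector, and the effect of noise is studied there only by simulation. Recent work treats other sources of error, such as label dependence when predicting the mask [4] and post-hoc calibration [5]. We are not aware of an earlier lower bound for the problem above.

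The closest mathematical results concern deconvolution. Stefanski [6] showed that the logistic function of a normal mean has no unbiased estimator. Butucea and Comte [7] gave upper bounds for linear functionals of a mixing density, and Pensky [8] gave upper and lower bounds over Sobolev classes. For Gaussian noise and a functional whose Fourier transform decays exponentially, the bounds of [8] have the form $\exp(-c\sqrt{\log n})$ and agree up to powers of $\log n$. The form of our exponential factor is thus the one this theory predicts.

However, those results control an average over all $n$ observations, while the Dice coefficient is normalized by the object size. Applying them directly loses a factor $n/v$. We show that the true price of the background is $\log(en/v)$ and that it saturates at $\sqrt{\log v}$. We also leave no logarithmic gap, assume nothing about the smoothness of the logit distribution, and bound the ranking loss as well as the estimation error.

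Our lower bound uses an oscillating perturbation of a heavy-tailed density, a standard device in deconvolution [10]. Polyanskiy and Wu [9] proved that two-point arguments are tight for linear functionals in great generality, and evaluated them by complex analysis in other models. Our upper bound uses Fourier inversion as in [7, 8]. The ingredients specific to this paper are the cutoff (3) and the envelope (7), which is built as a classical outer function.

## 4 Image-level confidence estimators

### 4.1 Existing methods

Call an estimator *monotone* if its value does not decrease when an entry of $\hat p$ is replaced by $1$. In words, turning a pixel into certain foreground never lowers the confidence in the image. A *pixel-wise recalibration* is a measurable map $\kappa:[0,1]\to[0,1]$ with $\kappa(1)=1$, applied to each entry. Temperature scaling is an example.

For every such $\kappa$, the following estimators considered in [1] are monotone.

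- $\mathrm{SDC}(\kappa(\hat p),\hat y)$. It equals $1-\sum_j|\kappa(\hat p_j)-\hat y_j|/\sum_j(\kappa(\hat p_j)+\hat y_j)$ when the denominator is positive. The replacement sets one term of the numerator to $0$ and one term of the denominator to $2$.
- $\mathrm{IDC}(\kappa(\hat p),\hat y)$, since turning a pixel into a true positive cannot lower $D$.
- The average maximum softmax probability, the average negative entropy and patch-level aggregation [11], computed from $\kappa(\hat p)$, since the replaced pixel has no uncertainty.

### 4.2 Proposed method: Deconvolved Dice Confidence

Given $z$, the variables $Y_j$ and $Y_j\hat y_j$ have means $f_0(z_j)$ and $f_1(z_j)$, where
$$f_0=\sigma,\qquad f_1=\sigma\Phi_\rho.$$
The plug-in SDC estimates these by $\hat p_j$ and $\hat p_j\hat y_j$, whose biases do not average out. We replace them by nearly unbiased estimates.

For $k\in\{0,1\}$ and $0<\operatorname{Re}t<1$, let
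$$H_k(t)=\frac{\sin\pi t}{\pi}\int_{\mathbb R}e^{-tz}f_k(z)\,dz.$$
These functions extend to entire functions (Lemma 8). For a volume $v\le n$, set
$$T=\frac{\sqrt{\log v}}{\rho}-\frac12-\frac{\pi}{\rho^2},\qquad \delta=\frac{8}{\sinh\pi T},\qquad m=\min\{\log(en/v),\rho^2T\}.\tag{2}$$
Fix $v_1=v_1(\rho)$ such that $T\ge\max\{1,\rho^{-2}\}$ and $\rho^2T\delta\le e^{-\pi}$ for all $v\ge v_1$. For such $v$, define
$$\chi(t)=\exp\Big(-m\big(\sqrt{1+\delta\sin\pi t}-1\big)\Big),\qquad M=1-(1-\chi)^2,\tag{3}$$
with the principal square root. Let $T'=T$ if $m<\rho^2T$, and $T'=\infty$ otherwise. Put
$$\psi_k(u)=\frac12+\int_0^{T'}\operatorname{Im}\big[e^{i\xi u}H_k(i\xi)M(i\xi)\big]\frac{e^{\rho^2\xi^2/2}}{\sinh\pi\xi}\,d\xi,\tag{4}$$
with $\psi_k(-\infty)=0$ and $\psi_k(\infty)=1$, and
$$\mathrm{DDC}_v(\hat p)=\Big[2\sum_j\psi_1(\hat z_j):\sum_j\big(\psi_0(\hat z_j)+\hat y_j\big)\Big].$$

The volume need not be known. Let $A=\mathbb Ee^{|\eta_1|}$, and let $\hat v$ be the largest power of two in $[v_1,\sum_j\hat p_j/(2A)]$. The *Deconvolved Dice Confidence* is $\mathrm{DDC}=\mathrm{DDC}_{\hat v}$, or $0$ if there is no such power. Computing it takes two passes over the image and $2n$ evaluations of scalar functions that depend only on $(\rho,n,\hat v)$.

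The cutoff $M$ equals $1$ at both $t=0$ and $t=1$. It therefore preserves the functions $1$ and $e^z$, which describe $\sigma$ on the certain foreground and on the faint background. This keeps the bias of a large background from accumulating.

## 5 Theoretical results

### 5.1 The optimal excess AURC

Our main result limits every confidence estimator.

**Theorem 1.** *For all $v\ge v_0$ and $n\ge2v$, there is a population $Q\in\mathcal Q(n,v)$ on which every confidence estimator $g$ satisfies*
$$\mathcal E(g,Q)\ge c\,r(n,v)\qquad\text{and}\qquad\mathbb E|g-\mathrm{IDC}|\ge c\,r(n,v).$$

*Proof.* See Appendix B. ∎

The bound is attained by an estimator that knows neither $Q$ nor $v$.

**Theorem 2.** *For all $n\ge v\ge v_0$ and all $Q\in\mathcal Q(n,v)$,*
$$\mathcal E(\mathrm{DDC},Q)\le C\,r(n,v)\qquad\text{and}\qquad\|\mathrm{DDC}-\mathrm{IDC}\|_2\le C\,r(n,v).$$

*Proof.* See Appendix C. ∎

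The errors of a network are usually correlated in space. In the worst case, correlation acts by reducing the effective volume.

**Corollary 3.** *Let the integer $\tau\ge1$ divide $n$ and $v$, with $v/\tau\ge v_0$ and $n\ge2v$. Suppose instead that $\eta\sim\mathcal N(0,\rho^2R)$, where $R$ is a correlation matrix of operator norm at most $\tau$. One estimator has excess AURC at most $C\,r(n/\tau,v/\tau)$ for all such $R$ and all $Q\in\mathcal Q(n,v)$. For some such $R$ and $Q$, every estimator has excess AURC at least $c\,r(n/\tau,v/\tau)$.*

*Proof.* See Appendix C. ∎

### 5.2 Monotone estimators

**Theorem 4.** *For all $v\ge v_0$ and $n\ge2v$, there is a population $Q\in\mathcal Q(n,v)$ on which every monotone estimator $g$ satisfies*
$$\mathcal E(g,Q)\ge c\qquad\text{and}\qquad\mathrm{AURC}(g)\ge\mathbb E[1-D]-6/\sqrt v.$$

*Proof.* See Appendix B. ∎

Here $\mathbb E[1-D]$ is the AURC of random abstention. The population is chosen before the estimator, so tuning a pixel-wise recalibration on it does not help. On the same populations, the excess AURC of the DDC tends to zero.

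For the SDC itself, the loss can be large.

**Example.** Let $\rho=2$, as in [1], and take two equally likely kinds of images. The first has $v$ pixels with $p_j=1$ and $\lceil0.3v/\epsilon\rceil$ pixels with $p_j=\epsilon$. The second has $2v$ pixels with $p_j=1/2$. All other probabilities are $0$. Let $v\to\infty$ and then $\epsilon\to0$.

As $z\to-\infty$, we have $\Phi_\rho(z)/\sigma(z)\to0$ and $\mathbb E\sigma(z+\eta_1)/\sigma(z)\to e^2$. The law of large numbers gives the following limits.

| Kind | IDC | Plug-in SDC |
|---|---|---|
| First | $2/2.3\approx0.87$ | $2/(2+0.3e^2)\approx0.47$ |
| Second | $1/2$ | $\mathbb E\,\sigma(\lvert\eta_1\rvert)>1/2$ |

The SDC reverses the correct order. Its limiting AURC is about $0.44$, against $0.32$ for random abstention and $0.19$ for both the IDC and the DDC.

### 5.3 Practical implications

With exact probabilities, the SDC is accurate to $\epsilon$ once about $1/\epsilon$ true positives are expected. With noisy logits, Theorem 1 shows that guaranteeing a small excess AURC $\epsilon$ requires a volume of at least $\exp\big((\rho/\pi)^2\log^2(c/\epsilon)\big)$. Tuning data cannot change this, because the missing information concerns the logits of the image being scored.

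By Theorem 4, close agreement between $\mathrm{SDC}(\hat p,\hat y)$ and $\mathrm{IDC}(\hat p,\hat y)$ does not imply that the SDC is nearly the best function of $\hat p$. Both scores are monotone, and the DDC can beat both by a constant.

Some knowledge of $\rho$ is needed to estimate the IDC. Independent standard normal logits at noise level $\rho$ give the same law of $\hat p$ as zero logits at noise level $\sqrt{1+\rho^2}$. By Lemma 5, the IDC tends to $2\mathbb E[\sigma(z_1)\Phi_\rho(z_1)]>1/2$ in the first case and to $1/2$ in the second.

## 6 Conclusions

Under Gaussian logit noise, the gap between the plug-in SDC and the ideal score can be closed without labels. No monotone estimator closes it on all populations, and no estimator closes it faster than $r(n,v)$. The constant $\pi$ in this rate is the distance from the real axis to the poles of the sigmoid.

The results concern orders of magnitude at a fixed noise level. We have not optimized the constants or evaluated the DDC on data, and our upper bound relies on Gaussian noise of known variance. Estimating the noise law from a few labeled images is a natural next step.

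## Appendix A. Two auxiliary lemmas

For $0\le N\le W$ with $W>0$ and any real $a,b$,
$$\big|[a:b]-N/W\big|\le\frac{2(|a-N|+|b-W|)}{W}.\tag{5}$$
Indeed, if $b<W/2$, the right side exceeds $1$. Otherwise, use $a/b-N/W=\big(a-N-(N/W)(b-W)\big)/b$ and note that clipping can only reduce the error.

Call $Q$ a *product population* if the $z_j$ are independent. This includes deterministic $z$. For such $Q$, put
$$N=2\sum_j\mathbb Ef_1(z_j),\qquad W=\sum_j\mathbb E(\sigma+\Phi_\rho)(z_j),\qquad\theta(Q)=N/W.$$

**Lemma 5.** *For a product population $Q\in\mathcal Q(n,v)$, we have $\|\mathrm{IDC}-\theta(Q)\|_2\le6/\sqrt v$.*

*Proof.* The numerator and denominator of $D(Y,\hat y)$ are sums of independent variables in $[0,2]$, with means $N\le W$ and $W$. Each has variance at most $2W$. By (5), $\|D-\theta(Q)\|_2\le4\sqrt{2/W}\le6/\sqrt v$. Since $\mathrm{IDC}=\mathbb E[D\mid z,\eta]$, Jensen's inequality finishes the proof. ∎

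**Lemma 6.** *(a) For bounded $g$, we have $\mathcal E(g,Q)\le2\|g-\mathrm{IDC}\|_2$.*

*(b) Let $Q_\pm\in\mathcal Q(n,v)$ be product populations with $\Delta=\theta(Q_+)-\theta(Q_-)>0$. Let $Q$ draw a uniform sign $S$ and then $z\sim Q_S$. For every $g$,*
$$\mathcal E(g,Q)\ge\frac\Delta2\big(\log2-\mathbb E[S\Lambda_g]\big)-\frac{12}{\sqrt v},\qquad\mathbb E[1-D]-\mathrm{AURC}(g)\le\frac\Delta2\mathbb E[S\Lambda_g]+\frac6{\sqrt v}.$$

*Proof.* The difference of any two variables $\Lambda$ has mean $0$ and norm at most $2$. By (1),
$$\mathcal E(g,Q)=\mathbb E[\mathrm{IDC}\,(\Lambda_{\mathrm{IDC}}-\Lambda_g)]\le\mathbb E[(\mathrm{IDC}-g)(\Lambda_{\mathrm{IDC}}-\Lambda_g)],$$
and the Cauchy–Schwarz inequality gives (a).

For (b), Lemma 5 gives
$$\mathrm{IDC}=\tfrac12\big(\theta(Q_+)+\theta(Q_-)\big)+\tfrac12\Delta S+X,\qquad\|X\|_2\le6/\sqrt v.\tag{6}$$
By (1), $\mathcal E(g,Q)\ge\mathbb E[\mathrm{IDC}\,(\Lambda_S-\Lambda_g)]$. Substitute (6) and use
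$$\mathbb E[S\Lambda_S]=\int_0^{1/2}\log(1/u)\,du-\int_{1/2}^1\log(1/u)\,du=\log2.$$
For the last inequality, substitute (6) into $\mathbb E[1-D]-\mathrm{AURC}(g)=\mathbb E[\mathrm{IDC}\,(\Lambda_g-1)]$. ∎

We also use the following elementary facts.

- For real $u$, $\min\{1,e^u\}/2\le\sigma(u)\le\min\{1,e^u\}$. By Markov's inequality, $\Phi_\rho(u)\le C\min\{1,e^u\}$.
- The function $\sigma$ has period $2\pi i$. Its only pole in the strip $0\le\operatorname{Im}z\le2\pi$ is $i\pi$, which is simple with residue $1$. Outside any neighborhood of this pole, $\sigma$ is bounded on the strip.
- The function $\Phi_\rho$ is entire. Integrating $\varphi_\rho$ vertically gives $|\Phi_\rho(u+iy)-\Phi_\rho(u)|\le Ce^{-u^2/(2\rho^2)}$ for $0\le y\le2\pi$, and $\operatorname{Im}\Phi_\rho(i\pi)=\int_0^\pi\varphi_\rho(iy)\,dy>0$.

## Appendix B. Proofs of Theorems 1 and 4

Both theorems rest on one construction. The noise damps an oscillation of frequency $\omega$ in the logit density by $e^{-\rho^2\omega^2/2}$, while the Dice coefficient responds to it with strength $e^{-\pi\omega}$. A large background amplifies this response.

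**Lemma 7.** *Let $v\ge v_0$, $n\ge2v$, $\omega\ge\omega_0$ and $0\le L\le\min\{\omega,\log(n/v)\}$. There are an integer $n_1\le ve^L/2$ and probability densities $q_\pm$ on $\mathbb R$ with the following properties.*

*(i) We have $q_\pm*\varphi_\rho=\bar q\,(1\pm\vartheta)$, where $\bar q$ is a probability density and $|\vartheta|\le e^{L-\rho^2\omega^2/2}$ everywhere.*

*(ii) Let $Q_\pm$ set $v$ logits to $+\infty$, draw $n_1$ logits independently from $q_\pm$, and set the rest to $-\infty$. Then $Q_\pm\in\mathcal Q(n,v)$ and*
$$\theta(Q_+)-\theta(Q_-)\ge c(1+L)e^{-\pi\omega}.$$

*Proof.* **The envelope.** For $\operatorname{Im}z\ge0$, with arguments taken in $[0,\pi]$, define
$$G(z)=\frac1{(z+i)^2}\exp\Big(-\frac i\pi\int_0^L\log(z+y)\,dy\Big).\tag{7}$$
This function is analytic in the open half-plane and continuous on its closure, and
$$|G(z)|=|z+i|^{-2}\exp\Big(\frac1\pi\int_0^L\arg(z+y)\,dy\Big).$$
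Hence, for real $u$ and $y\ge0$, with $u_-=\max\{-u,0\}$,
$$|G(u)|=\frac{e^{\min\{u_-,L\}}}{1+u^2},\qquad|G(u+iy)|\le\frac{e^L}{u^2+(1+y)^2}\le e^L|G(u)|.\tag{8}$$
Since $\arg(y+i\pi)=\arctan(\pi/y)\ge\pi/(y+\pi)$ for $y>0$, we also have
$$|G(i\pi)|\ge\frac{1+L/\pi}{(1+\pi)^2}.\tag{9}$$

**The densities.** Let $Z=\int_{\mathbb R}|G|\in[\pi,\pi e^L]$ and $n_1=\lfloor vZ/8\rfloor$. Then $n_1\le ve^L/2\le n-v$, and $b=n_1/Z$ lies in $[v/16,v/8]$. For a complex number $\zeta$ of modulus $1$, chosen below, put
$$h(u)=\operatorname{Re}\big[\zeta G(u)e^{i\omega u}\big],\qquad q_\pm=(|G|\pm h)/Z.$$
We have $|h|\le|G|$. Closing the contour in the upper half-plane, as (8) permits, gives $\int h=0$. So $q_\pm$ are probability densities. The $v$ certain pixels ensure that $Q_\pm\in\mathcal Q(n,v)$.

**Proof of (i).** Moving the line of integration up by $\rho^2\omega$ gives
$$\int_{\mathbb R}G(u)e^{i\omega u}\varphi_\rho(x-u)\,du=e^{i\omega x-\rho^2\omega^2/2}\int_{\mathbb R}G(u+i\rho^2\omega)\varphi_\rho(x-u)\,du.$$
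By (8), $|h*\varphi_\rho|\le e^{L-\rho^2\omega^2/2}\,(|G|*\varphi_\rho)$. This is (i), with $\bar q=(|G|*\varphi_\rho)/Z$.

**Proof of (ii).** The quantities $N,W$ of $Q_\pm$ are $N_\pm=N_0\pm2b\int f_1h$ and $W_\pm=W_0\pm b\int(\sigma+\Phi_\rho)h$, where
$$N_0=2v+2b\int f_1|G|,\qquad W_0=2v+b\int(\sigma+\Phi_\rho)|G|.$$
By (8), $(\sigma+\Phi_\rho)(u)\,|G(u)|\le C/(1+u^2)$, so $2v\le W_\pm\le Cv$.

The number $\theta_0=N_0/W_0\in[0,1]$ does not depend on $\zeta$. Put
$$F=2\sigma\Phi_\rho-\theta_0(\sigma+\Phi_\rho),\qquad J=\int_{\mathbb R}F(u)G(u)e^{i\omega u}\,du,$$
and choose $\zeta$ so that $\zeta J=|J|$. Then $N_\pm-\theta_0W_\pm=\pm b|J|$, and
$$\theta(Q_+)-\theta(Q_-)=b|J|\Big(\frac1{W_+}+\frac1{W_-}\Big)\ge c|J|.$$

Move the contour defining $J$ to $\operatorname{Im}z=2\pi$. By (8) and the facts at the end of Appendix A,
$$J=2\pi i\,\big(2\Phi_\rho(i\pi)-\theta_0\big)G(i\pi)e^{-\pi\omega}+O(e^{L-2\pi\omega}).$$
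As $\theta_0$ is real, $|2\Phi_\rho(i\pi)-\theta_0|\ge2\operatorname{Im}\Phi_\rho(i\pi)>0$. By (9), the main term has modulus at least $c(1+L)e^{-\pi\omega}$. Since $L\le\omega$, the remainder is at most half of this when $\omega\ge\omega_0$. ∎

*Proof of Theorem 1.* Apply Lemma 7 with
$$\omega=\frac{\sqrt{\log v}+2}{\rho},\qquad L=\min\Big\{\log\frac nv,\frac{\sqrt{\log v}}{1+\rho}\Big\}.$$
Then $\Delta=\theta(Q_+)-\theta(Q_-)\ge c\,r(n,v)$. Let $Q$ be the mixture of Lemma 6(b), and let $d$ be the total variation distance between the laws of $\hat p$ under $Q_+$ and $Q_-$.

Put $\epsilon=e^{L-\rho^2\omega^2/2}$. By (i), the Hellinger affinity for one random pixel is $\int\bar q\sqrt{1-\vartheta^2}\ge\sqrt{1-\epsilon^2}$. Affinities multiply over pixels, and $d^2$ is at most one minus the squared affinity. Thus
$$d^2\le1-(1-\epsilon^2)^{n_1}\le n_1\epsilon^2\le v\,e^{3L-\rho^2\omega^2}\le e^{-4}.$$

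The variable $\bar S=\mathbb E[S\mid\hat p]$ has mean zero and satisfies $|\bar S|\le1$ and $\mathbb E|\bar S|=d$. For every $g$, therefore,
$$\mathbb E[S\Lambda_g]=\mathbb E[\bar S(\Lambda_g-1)]\le\|\bar S\|_2\le\sqrt d\le1/e.$$
Since $\log2-1/e>1/4$, Lemma 6(b) gives $\mathcal E(g,Q)\ge\Delta/8-12/\sqrt v$.

Next, integrate $|g-\theta(Q_+)|+|g-\theta(Q_-)|\ge\Delta$ against the minimum of the two laws of $\hat p$. This gives $\mathbb E|g-\theta(Q_S)|\ge\Delta(1-d)/2$. By (6), $\mathbb E|g-\mathrm{IDC}|\ge\Delta/4-6/\sqrt v$.

Both claims follow, because $\sqrt v\,r(n,v)\to\infty$ as $v\to\infty$, uniformly in $n\ge v$. ∎

*Proof of Theorem 4.* Apply Lemma 7 with $L=0$ and a frequency $\omega$ that depends only on $\rho$. Put $\epsilon=e^{-\rho^2\omega^2/2}$, taking $\omega$ large enough that $\epsilon<1/2$.

Obtain $Q_-'$ from $Q_-$ by resetting each of its $n_1$ random logits to $+\infty$, independently with probability $2\epsilon$. This is again a product population in $\mathcal Q(n,v)$. Each of $N$ and $W$ changes by at most $4\epsilon n_1\le2\epsilon v$. By (5) and $W_-\ge2v$,
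$$\theta(Q_+)-\theta(Q_-')\ge ce^{-\pi\omega}-4e^{-\rho^2\omega^2/2}.$$
Fix $\omega$ so that the right side is positive, and let $Q$ be the equal mixture of $Q_+$ and $Q_-'$.

We now couple the model outputs. For each random pixel, draw $\hat z_j$ from $\bar q(1+\vartheta)$, its law under $Q_+$. Keep it with probability
$$\frac{(1-2\epsilon)(1-\vartheta(\hat z_j))}{1+\vartheta(\hat z_j)}\le\frac{(1-2\epsilon)(1+\epsilon)}{1-\epsilon}\le1,$$
and otherwise replace it by $+\infty$. The result has density $(1-2\epsilon)\bar q(1-\vartheta)$ on $\mathbb R$ and mass $2\epsilon$ at $+\infty$, which is its law under $Q_-'$.

So the output for the worse kind of image is obtained from the output for the better kind by replacing entries of $\hat p$ by $1$. A monotone $g$ is therefore stochastically at least as large given $S=-1$ as given $S=1$. For fixed $\Xi$, the variable $\Lambda_g$ is a nondecreasing function of $g$. Hence $\mathbb E[S\Lambda_g]\le0$, and Lemma 6(b) gives both claims for $v\ge v_0$. ∎

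## Appendix C. Proofs of Theorem 2 and Corollary 3

Let $\mathcal S=\{t:0\le\operatorname{Re}t\le1\}$. For $t=a+i\xi\in\mathcal S$,
$$\operatorname{Re}\sin\pi t\ge0,\qquad\sinh\pi|\xi|\le|\sin\pi t|\le\cosh\pi\xi.\tag{10}$$
For a function $K$ that is analytic near $\mathcal S$ and bounded on $\mathcal S$, write
$$I[K](u)=\frac1{2\pi i}\int_{\operatorname{Re}t=1/2}e^{tu}\,\frac{\pi K(t)}{\sin\pi t}\,dt,\qquad u\in\mathbb R.$$
Suppose also that $K(0)=1$ and $K(\bar t)=\overline{K(t)}$. Moving the contour to the imaginary axis, where the pole at $0$ contributes half its residue, gives
$$I[K](u)=\frac12+\int_0^\infty\frac{\operatorname{Im}[e^{i\xi u}K(i\xi)]}{\sinh\pi\xi}\,d\xi.\tag{11}$$

**Lemma 8.** *Each $H_k$ extends to an entire function that is bounded on $\mathcal S$. Moreover, $H_k(0)=1$, $H_k(\bar t)=\overline{H_k(t)}$ and $f_k=I[H_k]$.*

*Proof.* Conjugate symmetry holds because $f_k$ is real. Euler's integral $\int_0^\infty x^{-t}(1+x)^{-1}dx=\pi/\sin\pi t$ gives $H_0=1$.

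Let $F_1(t)=\int e^{-tz}f_1(z)\,dz$ for $0<\operatorname{Re}t<1$. Moving the contour to $\operatorname{Im}z=2\pi$ gives
$$F_1(t)=2\pi i\,\Phi_\rho(i\pi)e^{-i\pi t}+e^{-2\pi it}\int_{\mathbb R}e^{-tu}\sigma(u)\Phi_\rho(u+2\pi i)\,du.$$
Subtract $e^{-2\pi it}F_1(t)$ and multiply by $e^{i\pi t}/(2\pi i)$ to obtain
$$H_1(t)=\Phi_\rho(i\pi)+\frac{e^{-i\pi t}}{2\pi i}\int_{\mathbb R}e^{-tu}\sigma(u)\big[\Phi_\rho(u+2\pi i)-\Phi_\rho(u)\big]\,du.$$
The bracket has Gaussian decay, so the right side is entire. It is bounded on $\mathcal S\cap\{\operatorname{Im}t\le0\}$, where $|e^{-i\pi t}|\le1$, and hence on $\mathcal S$ by symmetry. Also, $H_1(0)=\lim_{t\downarrow0}tF_1(t)=f_1(\infty)=1$.

Finally, $f_k=I[H_k]$ is Fourier inversion for $e^{-z/2}f_k(z)$, whose transform is integrable by the bound just proved. ∎

**Lemma 9.** *Let $n\ge v\ge v_1$, with parameters (2). For $k\in\{0,1\}$, $z\in[-\infty,\infty]$ and $\eta\sim\mathcal N(0,\rho^2)$,*
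$$|\mathbb E\psi_k(z+\eta)-f_k(z)|\le Cme^{-\pi T}\Big(\sigma(z)+\frac vn\Big),\qquad\mathbb E\psi_k(z+\eta)^2\le Cve^{-2\pi T}\Big(\sigma(z)+\frac vn\Big).$$

*Proof.* The choice of $T$ ensures that
$$e^{\rho^2T^2+\rho^2T}\le ve^{-2\pi T}.\tag{12}$$
This settles $z=\pm\infty$, so let $z$ be finite.

**The cutoff.** For $t=a+i\xi\in\mathcal S$, put $w=\delta\sin\pi t$. By (10), $\operatorname{Re}w\ge0$. Thus $\chi$ is analytic near $\mathcal S$, and
$$\operatorname{Re}\sqrt{1+w}=\sqrt{\tfrac12(|1+w|+1+\operatorname{Re}w)}\ge\max\{1,\sqrt{|w|/2}\},\qquad|\sqrt{1+w}-1|\le|w|/2.$$
It follows that
$$|\chi|\le1,\qquad|M|\le3|\chi|,\qquad|1-\chi|\le\min\{2,m\delta|\sin\pi t|\}.\tag{13}$$
If $|\xi|=T+y$ with $y\ge0$, then $|w|\ge8e^{\pi y}$, and so
$$|\chi(t)|\le\exp\big(-m(2e^{\pi y/2}-1)\big)\le\exp(-me^y).\tag{14}$$

**The bias.** By Lemma 8, $f_k-I[H_kM]=I[H_k(1-\chi)^2]$. Put $\epsilon=m\delta\le e^{-\pi}$. By (13), the integrand of the right side at $z$ has removable singularities at $t=0$ and $t=1$, and its modulus is at most
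$$Ce^{az}\min\{|\sin\pi t|^{-1},\ \epsilon^2|\sin\pi t|\}.$$
We may therefore move the contour to either of the lines $a=0$ and $a=1$. Split the integral at $|\xi|=\xi_0=\pi^{-1}\log(1/\epsilon)\ge1$. By (10), it is at most
$$Ce^{az}\Big(\epsilon^2\int_0^{\xi_0}\cosh\pi\xi\,d\xi+\int_{\xi_0}^\infty\frac{d\xi}{\sinh\pi\xi}\Big)\le C\epsilon e^{az}.$$
Taking the better line gives
$$|f_k(z)-I[H_kM](z)|\le Cm\delta\min\{1,e^z\}\le Cme^{-\pi T}\sigma(z).$$

Now take expectations in (4). Fubini's theorem applies by (14), and because the integrand is $O(1+|u|)$ near $\xi=0$. Since $\mathbb Ee^{i\xi\eta}=e^{-\rho^2\xi^2/2}$,
$$\mathbb E\psi_k(z+\eta)=\frac12+\int_0^{T'}\frac{\operatorname{Im}[e^{i\xi z}H_k(i\xi)M(i\xi)]}{\sinh\pi\xi}\,d\xi.$$
If $T'=\infty$, this equals $I[H_kM](z)$ by (11). If $T'=T$, then (14) shows that it differs from $I[H_kM](z)$ by at most $Ce^{-m-\pi T}$, and in this case $e^{-m}=v/(en)$. As $m\ge1$, the first claim follows.

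**The second moment.** Let $K(t)=H_k(t)M(t)e^{-\rho^2t^2/2}$ and $B=e^{\rho^2T^2/2}$. By (13), $|K|\le CB$ on the part of $\mathcal S$ where $|\xi|\le T$. If $T'=\infty$, then $m=\rho^2T$, and (14) extends this bound to all of $\mathcal S$, because for $T\ge1$ and $y\ge0$,
$$\tfrac12(T+y)^2-Te^y\le\tfrac12T^2+T(y+y^2/2-e^y)\le\tfrac12T^2.$$

By (13), $|K(i\xi)-1|\le C\xi$ on $[0,1]$. Moreover, $\int_0^1\sin(\xi u)/\sinh(\pi\xi)\,d\xi$ is bounded in $u$, by comparison with the sine integral. Splitting (4) at $\xi=1$ therefore gives $|\psi_k|\le CB$ for both values of $T'$.

If $T'=T$, then $n/v\le e^{\rho^2T}$. By (12), $B^2\le ve^{-2\pi T}\cdot v/n$, as required.

If $T'=\infty$, then $\psi_k=I[K]$ by (11), and the definition of $I$ also gives $|\psi_k(u)|\le CBe^{u/2}$. Hence
$$\mathbb E\psi_k(z+\eta)^2\le CB^2\min\{1,\mathbb Ee^{z+\eta}\}\le CB^2\sigma(z),$$
and (12) applies again. ∎

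*Proof of Theorem 2.* By Lemma 6(a), it suffices to prove the $L^2$ bound for each fixed $z$ with $V=\sum_jp_j\ge v$. Let $N,W,\theta$ be as in Appendix A, so that $W\ge V$.

First consider $\mathrm{DDC}_v$. We have $\sum_j(\sigma(z_j)+v/n)\le2V$. By Lemma 9 and independence, $\sum_j\psi_k(\hat z_j)$ estimates $\sum_jf_k(z_j)$ with bias at most $Cme^{-\pi T}V$ and variance at most $Ce^{-2\pi T}V^2$. The sum $\sum_j\hat y_j$ has mean $\sum_j\Phi_\rho(z_j)$ and variance at most $W$. By (5) and Lemma 5,
$$\|\mathrm{DDC}_v-\mathrm{IDC}\|_2\le C\big(me^{-\pi T}+v^{-1/2}\big)\le C\,r(n,v).\tag{15}$$
The argument applies equally with any integer $u\in[v_1,V]$ in place of $v$.

It remains to account for $\hat v$. As $\log\sigma$ is $1$-Lipschitz, $e^{-|\eta_j|}p_j\le\hat p_j\le e^{|\eta_j|}p_j$. So the mean of $\sum_j\hat p_j$ lies in $[V/A,AV]$, and its variance is at most its mean. By Chebyshev's inequality, the sum lies in $[V/(2A),2AV]$ except with probability at most $4A/V$.

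Take $v_0\ge8A^2v_1$. On the event just described, $\hat v$ belongs to the set $\mathcal V$ of powers of two in $[V/(8A^2),V]$, which has at most $C$ elements. All scores lie in $[0,1]$, so (15) gives
$$\|\mathrm{DDC}-\mathrm{IDC}\|_2^2\le\frac{4A}V+\sum_{u\in\mathcal V}\|\mathrm{DDC}_u-\mathrm{IDC}\|_2^2\le\frac{4A}v+C\max_{u\in\mathcal V}r(n,u)^2.$$
For $\sqrt{\log u}\ge\rho/\pi$, the function $u\mapsto r(n,u)$ is the minimum of two nonincreasing functions. For $v_0$ large enough, the maximum is therefore at most $r(n,v/(8A^2))^2\le C\,r(n,v)^2$. Since also $1/v\le C\,r(n,v)^2$, the proof is complete. ∎

*Proof of Corollary 3.* We first recall the standard inequality
$$\operatorname{Var}\sum_ja_j(\eta_j)\le\tau\sum_j\operatorname{Var}a_j(\eta_j)\tag{16}$$
for square-integrable functions $a_j$. Expanded in orthonormal Hermite polynomials, the left side is $\sum_{l\ge1}\alpha_l^\top R^{\circ l}\alpha_l$, where $\alpha_l$ is the vector of degree-$l$ coefficients and $\circ$ denotes the entrywise product. By the Schur product theorem, $\tau I-R^{\circ l}=(\tau I-R)\circ R^{\circ(l-1)}$ is positive semidefinite, which gives (16).

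For the upper bound, build $\psi_0,\psi_1$ for the pair $(n/\tau,v/\tau)$ and apply them to all $n$ pixels. Fix $z$ with $V\ge v$. The ratio $v/n$ is unchanged, so Lemma 9 again bounds the total bias by $Cme^{-\pi T}V$. With (16), it bounds the variance by $C\tau(v/\tau)e^{-2\pi T}V\le Ce^{-2\pi T}V^2$.

The variances of $\sum_jY_j$, $\sum_j\hat y_j$ and $\sum_jY_j\hat y_j$ are at most $2\tau W$. For the last sum, this follows by conditioning on $Y$ and using (16) and the law of total variance. By (5), both the estimator and $D$, and hence also the IDC, are within $C(me^{-\pi T}+\sqrt{\tau/v})\le C\,r(n/\tau,v/\tau)$ of $\theta$ in $L^2$. Lemma 6(a) gives the upper bound.

For the lower bound, take the populations $Q_\pm$ in the proof of Theorem 1 for $(n/\tau,v/\tau)$. Replace each pixel by a block of $\tau$ pixels with the same logit, the same noise and conditionally independent labels. Then $\|R\|=\tau$, and both $\Delta$ and $d$ are unchanged. The blocks are independent and each contributes at most $2\tau$ to the numerator and denominator of $D$. So Lemmas 5 and 6(b) hold with $v/\tau$ in place of $v$, and the rest of the proof is the same. ∎
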